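# Rooted Min-Max Tree Covers with Approximation Ratio Below Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of covering the nodes of an edge-weighted graph by trees, one for each of $k$ given roots, so that the heaviest tree is as light as possible. The trees may overlap, and $k$ is part of the input. For every fixed $\varepsilon>0$, we give a deterministic polynomial time algorithm with approximation ratio $109/29+\varepsilon$. In particular, ratio $3.76$ is achievable. This improves the ratio of 4 obtained by Even, Garg, Könemann, Ravi and Sinha in 2003.

Keywords: Approximation Algorithms; Tree Covers; Location Routing; Local Search.

## 1 Introduction

Suppose that $k$ nurses start their rounds from $k$ fixed stations, and that the patients must be divided among them so that the last round ends as early as possible. Even, Garg, Könemann, Ravi and Sinha [7] modeled this situation by the *min-max rooted tree cover* problem. Each station receives a tree that contains it, every patient must lie in some tree, and the cost is the weight of the heaviest tree. They gave a 4-approximation algorithm. This paper shows that a smaller ratio is possible.

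**Previous and related work.** For the unrooted version, Even et al. [7] and Arkin, Hassin and Levin [3] obtained ratio 4, and Khani and Salavatipour [10] improved it to 3. Nagamochi [12] obtained ratio $3-2/(k+1)$ for the special case in which all roots are at the same location. Xu and Wen [13] proved inapproximability bounds for several versions, including $3/2$ for the unrooted one.

For arbitrary roots, we know of no earlier improvement on the ratio 4. It is the bound quoted in later work on tree covers with capacities [6] and under other norms [9].

**Our results and techniques.** For every fixed $\varepsilon>0$, we obtain ratio $109/29+\varepsilon\approx 3.7586+\varepsilon$ for the rooted problem exactly as it is posed in [7]. The degree of the polynomial in the running time depends on $\varepsilon$ and is large. We do not treat the unrooted version.

Given a bound $B$ on the optimum, the algorithm of [7] cuts a minimum spanning forest into pieces and matches the pieces to roots. A root pays up to $B$ for the leftover part of its own tree, $B$ for reaching its piece, and $2B$ for the piece. We keep the forest, the exchange argument and the idea of bottom-up cutting from [7]. When the leftover and the piece are both large, we use a second root, which takes over either part of the piece or the leftover.

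The assignment then becomes a hypergraph matching problem. We solve it with an alternating tree search of the kind introduced by Haxell [8] and applied to allocation by Asadpour, Feige and Saberi [4]. The devices that make the search polynomial are also known. Growing layers and lazy updates come from Annamalai, Kalaitzis and Svensson [2], and the degree bound comes from Annamalai [1]. Our hypergraph need not satisfy Haxell's condition, so we give a complete analysis.

The main new ingredient is a decomposition of the forest for which this search succeeds. We first cut the forest into cells and assign them fractionally to the roots, using a solution whose support is a forest, as in [11, 5]. A cell with many neighbors in the support is counted as heavier than it is. Only then do we form the pieces. As a result, the crucial cells of a heavy piece have few neighbors.

**Organization.** Section 2 defines the problem and states the lower bound. Section 3 presents the algorithm and its analysis, and ends with the main theorem. Section 4 lists some open questions.

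## 2 Problem definition

**$R$-rooted tree cover.** We are given an undirected graph $G=(V,E)$ with positive integral edge weights $w$, and a set $R\subset V$ of $k$ roots. An *$R$-rooted tree cover* consists of a tree $T_r$ of $G$ containing $r$ for each $r\in R$, such that every node lies in some tree. As in [7], the trees may have nodes and edges in common. The *cost* of the cover is $\max_r w(T_r)$, and $B^*$ denotes the minimum cost.

We assume that $V\ne R$ and that every node is connected to a root. We write $d(r,X)$ for the shortest path distance from $r$ to a node set $X$.

**The forest.** Let $M$ be the forest obtained by contracting $R$, computing a minimum spanning tree, and undoing the contraction. Each tree of $M$ contains one root and is rooted there. For $v\notin R$, let $p(v)$ be the weight of the edge from $v$ to its parent. The *mass* of $X\subseteq V\setminus R$ is $p(X)=\sum_{v\in X}p(v)$. If $X$ lies in one tree of $M$, its *span* is the weight of the smallest subtree of $M$ containing it.

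A *branch at $u$* is a set $X$ of proper descendants of $u$ such that the parent of every node of $X$ lies in $X\cup\{u\}$. The span of $X\cup\{u\}$ is then $p(X)$.

The only lower bound we use is the exchange argument of [7], in the following form.

**Lemma 1** *For every $X\subseteq V\setminus R$, we have $p(X)\le B^*\cdot|\{r\in R: d(r,X)\le B^*\}|$.*

**Proof** Delete from $M$ the parent edges of the nodes of $X$, and add those trees of an optimal cover that meet $X$. Every node is still connected to a root: follow its path in $M$ up to the root or the first node of $X$, and in the latter case continue in an added tree. By the minimality of $M$, the added trees weigh at least $p(X)$ in total. Each weighs at most $B^*$, and their roots are distinct and within distance $B^*$ of $X$. □

## 3 Clustering into trees

### 3.1 Forming the trees

#### 3.1.1 Algorithm.

Fix a rational $\varepsilon\in(0,1/4]$. Algorithm 1 receives a positive integer $b$. It either certifies that $b<B^*$, or returns a cover of cost at most $\frac{109}{29}\cdot\frac{b}{1-2\varepsilon}$. From Line 1 on, all weights are scaled so that $b=1-2\varepsilon$. We set
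$$\sigma=\frac{10}{29},\qquad\text{so that}\qquad 3\sigma=\frac{30}{29}\quad\text{and}\quad 1+8\sigma=\frac{109}{29}.$$

---

**Algorithm 1** Rooted-Cover$(G,R,b)$

1. Compute $M$, and scale the weights so that $b=1-2\varepsilon$.
2. Cut $V\setminus R$ into *cells*.
3. Distribute the mass of the cells among nearby roots. If this is impossible, **return** fail.
4. Group the cells into *jobs* and *homes*.
5. Give each job a *bundle* of one or two roots, so that the bundles are disjoint.
6. **Return** the trees defined by the bundles.

---

We describe the lines in turn.

**Line 2: cells.** We process each tree of $M$ from the leaves up. At a node $u$ we start with the empty branch. We *join* to it, one at a time, the branches passed up by the children of $u$, where joining means taking the union. If $u\notin R$, we then *lift* the resulting branch $X$ to $X\cup\{u\}$ and pass it to the parent of $u$.

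Every branch in this process is *plain* or *compound*. The empty branch is plain. A compound branch consists of a set called its *core*, together with a list. Each entry of the list is either a set called a *segment*, or another compound branch. The *limb* of a compound branch is the union of its core and the segments in its own list. The rules are as follows.

- If joining two plain branches, or lifting a plain branch, gives mass at most $2\sigma$, the result is plain. Otherwise the result becomes the core of a compound branch with an empty list.
- If a compound branch is joined with a nonempty plain branch $Y$, then $Y$ is appended to its list as a segment. If a compound branch is lifted at $u$, then $\{u\}$ is appended as a segment.
- If two compound branches are joined, the one whose limb has larger mass is appended to the list of the other. Ties are broken arbitrarily.
- As soon as a limb has mass at least $3\sigma$, its compound branch is removed and replaced by the empty branch. The removed branch is called a *block*.

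The *cells* are the cores, the segments, and the nonempty plain branches left at the roots. They partition $V\setminus R$. We record three direct consequences of the rules.

**(F1)** Every limb is a branch, and every core has mass greater than $2\sigma$. Hence the segments of a limb of mass less than $3\sigma$ have total mass less than $\sigma$.

**(F2)** A block with an empty list has span at most $4\sigma$. The list of any other block ends with a segment, called its *cap*, and the limb without the cap has mass less than $3\sigma$. A cap that came from a join has mass at most $2\sigma$.

**(F3)** Every child of a node of a core lies either in that core or in a block removed before the core was formed.

**Line 3: values.** We look for numbers $x_{Ir}\ge0$, one for each cell $I$ and root $r$ with $d(r,I)\le1$, such that
$$\sum_r x_{Ir}=p(I)\ \text{ for every cell } I,\qquad \sum_I x_{Ir}\le 1-2\varepsilon\ \text{ for every root } r. \tag{1}$$
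This is a maximum flow problem. If it is feasible, we shift flow around cycles until the bipartite graph of pairs with $x_{Ir}>0$ is a forest. Let $\Gamma(I)=\{r:x_{Ir}>0\}$, which is nonempty. The *value* of a cell is
$$z(I)=\frac{p(I)}{3\sigma}+\frac{|\Gamma(I)|-1}{30}. \tag{2}$$
For a union of cells $X$, let $z(X)$ be the sum of their values, and let $\Gamma(X)$ be the union of their sets $\Gamma(I)$. Thus $z(X)\ge p(X)/(3\sigma)$.

**Line 4: jobs and homes.** A *leg* is a branch of value less than 1 that is the union of one core and any number of segments. Its mass lies strictly between $2\sigma$ and $3\sigma$.

We *scan* every block and every compound branch left at a root. A scan returns a leg or nothing. To scan a compound branch, first scan the compound entries of its list recursively. Replace each of them by the leg it returns, or delete it if it returns nothing. This leaves a sequence of segments and legs. Initialize a set $O$ to the core, and process the sequence in order:

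- A segment is added to $O$.
- A leg $\Lambda$ is added to $O$ if $O$ is currently a leg. Otherwise we *retire* $O$ and set $O\leftarrow\Lambda$.

At the end, we return $O$ if it is a leg, and retire it otherwise.

There is one exception. A block is *special* if its cap $Y$ came from a join, its sequence contains a leg, and the segments after the last leg (including $Y$) have total mass greater than $2\sigma$. For a special block we proceed as follows, and return nothing.

- The limb becomes a *single job*.
- We initialize $O$ to the first leg of the sequence, and process the later entries as above, omitting $Y$.
- If the final $O$ is a leg, then $O\cup Y$ becomes a single job. Otherwise $O$ is retired.

Retired sets are turned into jobs. A retired set with one core becomes a single job. Any other retired set has the form $\Lambda_1\cup\Lambda_2\cup T$, where $\Lambda_1,\Lambda_2$ are the two legs that were united and $T$ consists of the segments added afterwards. If its value is at least 2, it yields the two single jobs $\Lambda_1\cup T$ and $\Lambda_2\cup T$. Otherwise it becomes a *double job* $D$. If $K_1,K_2$ are the cores in $D$, we call $D\setminus K_1$ and $D\setminus K_2$ the *halves* of $D$.

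Finally, each root $r$ gets a *home* $H_r$. If the branch left at $r$ is plain, then $H_r$ is that branch. Otherwise $H_r$ is the leg returned by its scan, or the empty set if none is returned.

**Lines 5 and 6: bundles.** A *bundle* for a single job $J$ is a set $\{r\}$ with $r\in\Gamma(J)$. The root $r$ then *serves* $J$.

For a double job $D$, call a root $r\in\Gamma(D)$ *light* if $p(H_r)+p(D)\le8\sigma$, and *heavy* otherwise. There are three kinds of bundles for $D$.

- One light root, which serves $D$.
- Two distinct heavy roots, one from $\Gamma(D\setminus K_1)$ and one from $\Gamma(D\setminus K_2)$. Each serves the corresponding half.
- A heavy root $r$, called the *carrier*, and a root $h\in\Gamma(H_r)\setminus\{r\}$, called the *helper*. The carrier serves $D$ and the helper serves $H_r$.

The roles of the roots are recorded with the bundle. Section 3.2 shows that disjoint bundles for all jobs can be found whenever (1) is feasible.

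In Line 6, each root $r$ that is not a carrier receives the subtree of $M$ on $H_r\cup\{r\}$. Each root that serves a set $X$ receives a shortest path to $X$ and the smallest subtree of $M$ containing $X$. The tree $T_r$ is a spanning tree of everything that $r$ receives.

#### 3.1.2 Correctness and approximation ratio.

The first lemma justifies a failure, and gives a Hall-type inequality in case of success.

**Lemma 2** *If Algorithm 1 fails, then $b<B^*$. Otherwise $z(X)\le(1-\varepsilon)|\Gamma(X)|$ for every union of cells $X$.*

**Proof** Suppose that $B^*\le b=1-2\varepsilon$. By Lemma 1, every union of cells $X$ satisfies $p(X)\le(1-2\varepsilon)\,|\{r:d(r,X)\le1\}|$. So (1) is feasible, by the max-flow min-cut theorem.

For the second claim, (1) gives $p(X)\le(1-2\varepsilon)|\Gamma(X)|$. The cells of $X$ and the roots of $\Gamma(X)$ induce a forest in the support of $x$. A forest has no more edges than nodes, so $\sum_{I\subseteq X}(|\Gamma(I)|-1)\le|\Gamma(X)|$. Hence
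$$z(X)\le\frac{29(1-2\varepsilon)+1}{30}\,|\Gamma(X)|\le(1-\varepsilon)|\Gamma(X)|. \qquad\square$$

Define the *credit* $c(\cdot)$ of a single job to be 1, and the credit of a double job or a home to be its value.

**Lemma 3** *The jobs and homes have the following properties.*

*(a) Every node of $V\setminus R$ lies in a job or a home. Each $H_r$ is a branch at $r$ of mass less than $3\sigma$.*

*(b) Every single job has span at most $5\sigma$.*

*(c) Every double job $D$ is a branch with $1<z(D)<2$ and $p(D)<6\sigma$. Its halves have span less than $4\sigma$.*

*(d) If a family of jobs and homes has union $X$, then its total credit is at most $(1-\varepsilon)|\Gamma(X)|$.*

**Proof** Throughout a scan, $O$ is a branch at the node that the scanned compound branch had reached at the corresponding moment of Line 2.

(a) Consider an ordinary scan. We claim that whenever $O$ is a leg, its mass is at least the mass that the limb had at that moment. This holds initially, and a segment increases both masses equally. If $O$ is replaced by a leg $\Lambda$, then by induction $p(\Lambda)$ is at least the limb mass of the entry that returned $\Lambda$. That entry was appended because its limb had the larger mass, so the claim is preserved. If $\Lambda$ is added to $O$, then $O$ has two cores and is not a leg.

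The limb of a block has mass at least $3\sigma$, so no block returns a leg. Thus every cell of an ordinary block is retired. In a special block, the core, the cap and the segments before the first leg lie in the limb, which is a job. Its other cells are retired or lie in the job $O\cup Y$. The cells left at a root are retired or form its home. Finally, a home is a plain branch or a leg, which gives the mass bound.

(b) A block with an empty list is covered by (F2). Any other single job that comes from a retired set is a branch $\Lambda\cup T$. Here $\Lambda$ is a leg or the initial core, $p(\Lambda)<3\sigma$, and $T$ consists of the segments added since. There are three cases.

- If $T$ does not include a cap, then $p(T)<\sigma$ by (F1) and (F2), and the span is less than $4\sigma$.
- If $T$ includes a cap $\{u\}$ that came from a lift, then the job without $u$ is a branch at $u$ of mass less than $4\sigma$. The span is again less than $4\sigma$.
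- If $T$ includes a cap that came from a join, then the block is not special. So either $p(T)\le2\sigma$, or the sequence has no leg and the job is the limb. In both cases the mass is less than $3\sigma+2\sigma$.

The two remaining kinds of single job are the limb of a special block and its set $O\cup Y$. Both are branches of mass less than $3\sigma+2\sigma$.

(c) We have $z(D)<2$ by definition, and hence $p(D)<6\sigma$. Each of the two cores has value greater than $2/3$, so $z(D)>1$. By (F3), no node of $D\setminus K_i$ has its parent in $K_i$. So $D\setminus K_i$ is a branch, and its mass is less than $6\sigma-2\sigma$.

(d) By Lemma 2, it suffices to divide the value of each cell among the jobs and homes containing it so that each of them receives at least its credit. The retired sets, the homes, and the final legs $O$ of special blocks are pairwise disjoint. None of them contains the core or the cap of a special block.

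Homes and double jobs receive their own values. A retired set with one core is not a leg, so its own value is at least 1. Suppose that $\Lambda_1\cup\Lambda_2\cup T$ yields two single jobs. Then $\Lambda_i\cup T$ receives $z(\Lambda_i)$ from $\Lambda_i$ and $1-z(\Lambda_i)$ from $T$. This is possible because the total value is at least 2.

Consider a special block with core $K$ and cap $Y$, and let $T$ be the union of the segments after its last leg. Then $p(T)>2\sigma$ and $p(T\setminus Y)<\sigma$, so $z(Y)>1/3$. The limb receives $z(K)>2/3$ from $K$, and $1/3$ from $Y$. If the final $O$ is a leg, then $O\cup Y$ is the union of the last leg and $T$. Its mass exceeds $4\sigma$, so its value exceeds $4/3$. It therefore keeps at least 1 after giving up $1/3$. □

**Lemma 4** *If all jobs have pairwise disjoint bundles, then Line 6 returns an $R$-rooted tree cover of cost at most $1+8\sigma=109/29$.*

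**Proof** Every job is served, either whole or in two halves. Every home is kept by its root or served by a helper. So all nodes are covered, by Lemma 3(a).

A root serves at most one set $X$. It then belongs to $\Gamma(X)$, so its path to $X$ has weight at most 1. By Lemma 3, a carrier receives weight at most $1+6\sigma$. Any other root receives its home and serves at most one single job, half or home. Its weight is therefore at most $3\sigma+1+5\sigma$. □

The last lemma of this section is the reason for the second term in (2). Call a set $S\subseteq\Gamma(J)$ *partial* for a job $J$ if no subset of $S$ is a bundle for $J$.

**Lemma 5** *If $S$ is partial for $J$, then $|S|\le10$ and*
$$c(J)+\sum_{r\in S}c(H_r)\ \ge\ |S|+1 .$$

**Proof** Every job has credit at least 1, which settles the case $S=\emptyset$. Let $s=|S|\ge1$. Then $J$ is a double job $D$, and all roots of $S$ are heavy.

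Suppose that $s\ge2$. Every root of $S$ lies in $\Gamma(D\setminus K_1)$ or in $\Gamma(D\setminus K_2)$. If $S$ met both sets, we could choose two distinct roots of $S$, one from each, and they would form a bundle. So $S$ misses one of them, say the first, and then $S\subseteq\Gamma(K_1)$. Hence for every $s\ge1$, definition (2) gives
$$\frac{p(D)}{3\sigma}\le z(D)-\frac{s-1}{30}.$$
Since each $r\in S$ is heavy,
$$c(H_r)\ \ge\ \frac{p(H_r)}{3\sigma}\ >\ \frac83-\frac{p(D)}{3\sigma}\ \ge\ \frac83-z(D)+\frac{s-1}{30}. \tag{3}$$
As $p(H_r)<3\sigma$ and $z(D)<2$, this yields $1>2/3+(s-1)/30$, so $s\le10$. Summing (3) over $S$ and using $z(D)<2$ again,
$$
\begin{aligned}
c(D)+\sum_{r\in S}c(H_r)&\ \ge\ \frac{8s}{3}-(s-1)z(D)+\frac{s(s-1)}{30}\\
&\ \ge\ 2+\frac{2s}{3}+\frac{s(s-1)}{30}\ =\ s+1+\frac{(s-5)(s-6)}{30}.
\end{aligned}
$$
The last fraction is nonnegative because $s$ is an integer. □

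### 3.2 Assigning the roots

#### 3.2.1 Algorithm.

We implement Line 5 by treating the jobs one at a time. Some jobs already have disjoint bundles, and Algorithm 2 finds a bundle for one more job $J_0$. It may change the existing bundles along the way.

The algorithm maintains *layers* $A_0,\dots,A_\ell$ of *agents*, with $A_0=\{J_0\}$. An agent is a job or a home. It is *open* when created and may later become *done*. Every agent other than $J_0$ has a *target*, which is a root that it tries to release. An open agent also has a *stock* $S$ of roots that it has collected. The stock of a home is always empty. Open agents outside the last layer may have *claims* on roots. We use the following terms.

- An open job $J$ *wants* the roots of $\Gamma(J)\cup\bigcup_{r\in S}\Gamma(H_r)$. An open home $H$ wants the roots of $\Gamma(H)$.
- An open agent *owns* its stock and its target. A done job owns its bundle, and a done home owns the helper that serves it. Done agents have no stock.
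- $W$ is the current set of all roots that are claimed or owned by some agent.
- A root is *free* if it lies in no bundle and no stock. An agent is *ready* if it has a claim on a free root.

Let $Q=\lceil200/\varepsilon\rceil$ and $\mu=\varepsilon/(30Q)$. A layer $A_i$ with $i<\ell$ is *collapsible* if at least $\mu|A_i|$ of its agents are ready.

---

**Algorithm 2** Augment$(J_0)$

1. Set $\ell\leftarrow0$ and $A_0\leftarrow\{J_0\}$, where $J_0$ has an empty stock.
2. While $J_0$ is open, execute Line 3 if no layer is collapsible, and Line 4 otherwise.
3. *Build.* Each open agent of $A_\ell$ in turn claims wanted roots outside $W$, until it has $Q$ claims or no such root remains. Form $A_{\ell+1}$ from the bundles that contain newly claimed roots. Set $\ell\leftarrow\ell+1$.
4. *Collapse.* Let $A_i$ be the first collapsible layer. Delete all later layers, with their stocks and claims, and set $\ell\leftarrow i$. Each ready agent of $A_i$ takes one free root that it has claimed. Cancel all claims of $A_i$.

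---

**Forming a layer.** In Line 3, each bundle that contains a newly claimed root produces exactly one new agent. Let $J$ be the job of that bundle.

- If $J$ is not an agent, it becomes one. Its target is a newly claimed root of the bundle, and we choose the helper if the helper is claimed. If the target is a carrier, then the stock is empty and we call $J$ *tied*. Otherwise the stock is the bundle without the target.
- If $J$ is already an agent, then $J$ is tied and the claimed root is its helper $h$, as we verify below. The home served by $h$ becomes an agent with target $h$. We say that this home *belongs to* $J$.

**Taking a root.** In Line 4, a ready agent takes a root $q$ as follows.

- A home makes $q$ its helper in place of its target, and is done.
- If the agent is a job and $S\cup\{q\}$ contains a bundle for it, then the job switches to that bundle and is done.
- Otherwise the job adds $q$ to $S$. If it is tied, and $S$ together with its target now contains a bundle, then it switches to that bundle and ceases to be tied. It remains open.

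#### 3.2.2 Correctness and running time.

**Lemma 6** *The following statements hold between iterations of Algorithm 2.*

*(a) Bundles and stocks of different jobs are disjoint, and a job that had a bundle still has one.*

*(b) The stock $S$ of an open job is partial and does not contain its target $u$. If the job is not tied, then its bundle, if it has one, lies in $S\cup\{u\}$. If it is tied, then $u$ is its carrier and $S\cup\{u\}$ is partial.*

*(c) Every home that is an agent belongs to an open tied job in an earlier layer, and at most one home belongs to each job.*

*(d) A root claimed by layer $A_i$ is either free, or owned by the agent of $A_{i+1}$ that was produced by the bundle containing it when it was claimed. Distinct agents have distinct targets, and the target of a done agent is free.*

**Proof** We use induction on the number of iterations. Part (a) holds because a root is claimed by at most one agent, and only free roots are taken.

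For (b), note that a heavy root alone is a partial set, so the statement holds when an agent is created. Let $q$ be a root that the job takes. If $q\notin\Gamma(J)$, then $q\in\Gamma(H_r)$ for some heavy $r\in S$, and $\{r,q\}$ is a bundle. So $S\cup\{q\}$ either contains a bundle or is partial. The target lies in $W$, so the agent never claims it. The assertions about the bundle and about tied jobs are maintained by the last rule for taking a root.

By (b), the only root in the bundle of a job agent that can lie outside $W$ is the helper of an open tied job. This justifies the second rule for forming a layer. Once the corresponding home is an agent, it owns the current helper, so no second home agent is created for that job. The tied job can take a root only when its own layer collapses, and this deletes the home agent. This proves (c).

For (d), a claimed root lies in $W$, so no other agent claims or takes it while the claim exists. If it was free when claimed, it therefore stays free. Otherwise it became the target or a stock root of the new agent. That agent owns it while open. On becoming done, the agent either keeps it in its bundle or leaves it free, and it never keeps its target. Targets are distinct because each was outside $W$ when it was claimed. □

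The next lemma shows that the search cannot get stuck, and that it has few layers.

**Lemma 7** *If $J_0$ is open and no layer is collapsible, then for every $i<\ell$,*
$$|A_{i+1}|\ \ge\ \frac{\varepsilon}{10}\,\bigl(|A_0|+\dots+|A_i|\bigr).$$

**Proof** Let $a=|A_0|+\dots+|A_i|$ and $a'=|A_{i+1}|$. Let $W_i$ be the set of roots claimed or owned by agents of $A_0,\dots,A_i$. Let $f$ be the number of free roots claimed by these agents. No layer is collapsible, so $f\le Q\mu a$.

Call one of these agents *full* if it has $Q$ claims, and let $g$ be the number of full agents. A bundle has at most two roots. By Lemma 6(d), at most $2(a+a')$ of the roots claimed by $A_0,\dots,A_i$ are therefore not free. Hence
$$g\le\mu a+\frac{2(a+a')}{Q}. \tag{4}$$

Consider an open agent of $A_j$, with $j\le i$, that is not full. When it finished making its claims, every root it wanted was claimed or owned by an agent of $A_0,\dots,A_j$. None of these layers has collapsed since then. So all the roots it wants lie in $W_i$.

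Let $U$ be the set of open agents of $A_0,\dots,A_i$ that are not full, excluding homes that belong to full jobs. By Lemma 6(c), every home in $U$ belongs to a job in $U$. Let $\mathcal F$ consist of the agents in $U$, together with the homes $H_r$ of all roots $r$ in their stocks. No home is listed twice, because the stocks are disjoint and the carrier of a tied job lies in no stock. By the previous paragraph, $\Gamma(X)\subseteq W_i$ for every $X\in\mathcal F$.

Apply Lemma 5 to each job in $U$. If a home in $U$ belongs to the job, use the partial set $S\cup\{u\}$ of Lemma 6(b), and note that this home is $H_u$. Otherwise use the stock $S$. The job owns at most $|S|+1$ roots, and an open home owns one. So the total credit of $\mathcal F$ is at least the number of roots owned by $U$. By Lemma 3(d), this number is at most $(1-\varepsilon)|W_i|$.

Thus at least $\varepsilon|W_i|$ roots of $W_i$ are not owned by $U$. By Lemma 6(d), each of them is of one of four types.

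- It is owned by a full agent, or by an open home that belongs to a full job. Stocks have at most 10 roots, so there are at most $12g$ such roots.
- It is owned by a done agent of $A_1,\dots,A_i$. The targets of these agents are distinct free roots claimed by earlier layers, so there are at most $2f$ such roots.
- It is free and claimed by one of $A_0,\dots,A_i$. There are $f$ such roots.
- It is claimed by $A_i$ and is not free. There are at most $2a'$ such roots.

The set $W_i$ contains $a-1$ distinct targets. It is also nonempty, since $J_0$ is full or $\Gamma(J_0)\subseteq W_i$. So $|W_i|\ge a/2$. Using (4) and the choice of $Q$ and $\mu$, we obtain
$$
\frac{\varepsilon a}{2}\ \le\ 12g+3f+2a'\ \le\ (12+3Q)\mu a+\frac{24(a+a')}{Q}+2a'\ \le\ 0.24\,\varepsilon a+2.12\,a'.
$$
It follows that $a'\ge\varepsilon a/10$. □

**Lemma 8** *Algorithm 2 gives $J_0$ a bundle after $(k+1)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ iterations.*

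**Proof** Targets are distinct, so there are at most $k+1$ agents. Whenever Line 3 is executed, Lemma 7 shows that $A_\ell$ is nonempty and that $(1+\varepsilon/10)^{\ell}\le k+1$. So the number of layers is always at most some $L=O(\varepsilon^{-1}\log(k+1))$. In particular, there are at most $L$ consecutive build steps.

Each root that an agent takes either makes it done or enlarges its stock. By Lemma 5, an agent therefore takes at most 11 roots. In a collapse of $A_i$, at least $\mu|A_i|$ agents take a root. The set $A_i$ does not change between its creation and its deletion, so it collapses at most $11/\mu$ times in that period.

Let $n_i$ be the number of collapses of the current layer $A_i$ since its creation, with $n_i=0$ if there is no such layer. A build step leaves the vector $(n_0,\dots,n_{L-1})$ unchanged. A collapse of $A_i$ increases $n_i$ and preserves the earlier entries, so it increases the vector lexicographically. Hence there are at most $(11/\mu+1)^L$ collapses. Since $1/\mu=O(\varepsilon^{-2})$, the bound follows. The loop ends only when $J_0$ is done, that is, when it has a bundle. □

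Combining the lemmas gives our main result.

**Theorem 1** *For every fixed $\varepsilon>0$, the min-max $R$-rooted tree cover problem has a deterministic polynomial time $(109/29+\varepsilon)$-approximation algorithm. In particular, it has a polynomial time $3.76$-approximation algorithm.*

**Proof** Run Algorithm 1 with a fixed rational parameter $\varepsilon\le1/4$. Lines 1–4 and 6 take polynomial time, and there are $O(|V|)$ jobs. If Line 3 does not fail, then by Lemmas 6(a) and 8, Line 5 finds disjoint bundles for all jobs in polynomial time. By Lemma 4, the resulting cover has cost at most $\frac{109}{29}\cdot\frac{b}{1-2\varepsilon}$ in the original weights.

We perform a binary search over integers. It maintains a lower end that is smaller than $B^*$, and an upper end at which Algorithm 1 succeeds. By Lemma 2, we may start with $0$ and $w(E)$, and every failure gives a valid lower end. When the two ends differ by one, the upper end $b$ is at most $B^*$, because $B^*$ is an integer. The cover found for this $b$ has cost at most
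$$\frac{109}{29}\cdot\frac{B^*}{1-2\varepsilon}\ \le\ \Bigl(\frac{109}{29}+16\varepsilon\Bigr)B^*.$$
Rescaling $\varepsilon$ proves the first claim. The second follows because $109/29<3.76$. □

## 4 Open questions

A ratio of 3 is known for the unrooted problem [10] and for roots at a common location [12]. Can it be achieved for arbitrary roots? Our analysis uses an optimal cover only through Lemma 1, which ignores the weight that a tree spends on reaching a distant cell. Accounting for that weight may give a better ratio. It would also be interesting to obtain a ratio below 4 with a running time comparable to that of the matching algorithm of [7].
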